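# The second-order minimax risk of regression estimation on closed Riemannian manifolds of dimension at least three

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regression on a random point of a smooth closed Riemannian manifold of dimension $d\ge3$ is studied over a Sobolev ball of order two. The design density $f$ is positive and $C^2$, the conditional variance $\sigma^2$ is bounded away from zero and infinity, and the errors have a bounded conditional fourth moment. When $w=\sigma^2/f$ has a square-integrable gradient, the minimax mean integrated squared error is expanded to two terms. The second term is an explicit multiple of $n^{-6/(d+4)}$, determined by the scalar curvature and the Fisher information of $w$. Both terms are attained by an estimator that uses the manifold and the ball, but neither $f$ nor $\sigma^2$. For all other $w$, the correction to the first term is negative and of larger order.

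*Index Terms* — Nonparametric regression, Riemannian manifolds, Second-order minimaxity, Scalar curvature.

## 1 Introduction

Pelletier [17] expanded the mean integrated squared error (MISE) of a kernel regression estimator on a closed Riemannian manifold $M$. For a $C^2$ regression function and a positive $C^2$ design density $f$, he obtained the Euclidean rate $n^{-4/(d+4)}$. Later work has treated robust smoothing [11], local linear estimators [5, 13], and confidence intervals and bandwidth selection [16]; see also [2]. It is natural to ask how small the MISE can be made, and at what order the curvature of $M$ affects the answer.

To first order, such questions are answered by Pinsker's theory [18]. For heteroscedastic regression on an interval, Efromovich and Pinsker [7] showed that the optimal constant depends on $\int\sigma^2/f$, where $\sigma^2$ is the conditional variance. Klemelä [15] found the constant for white noise on the sphere, and Kim, Koo and Luo [14] obtained sharp bounds on manifolds from Weyl's law. Curvature is absent from these constants.

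The closest higher-order result is due to Allard [1]. In the Gaussian sequence model attached to a Lipschitz domain of $\mathbb R^d$, $d\geq3$, he used Riesz means of the eigenvalues to identify a second term, which comes from the boundary. A closed manifold has no such term. Moreover, in regression the noise covariance need not commute with the Laplacian, so the problem does not reduce to independent coordinates.

In this paper we find the second term for regression on $M$, when $d\ge3$. Let $R_n$ be the minimax MISE over the regression functions with $\|\Delta r\|_{L^2}\le L$ and $\|r\|_{L^2}\le B$. Suppose that $f$ is as in [17], that $\sigma^2$ is bounded away from zero and infinity, and that the errors have a bounded conditional fourth moment. If $w=\sigma^2/f$ belongs to $H^1(M)$, then

$$R_n=\frac{d+4}{d}L^2h_*^4\left[1+\frac{h_*^2}{\int w}\left(\frac13\int w\,\mathrm{Scal}-\frac{d+2}{2d}\int\frac{|\nabla w|^2}{w}\right)+o(h_*^2)\right],\tag{1}$$

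where

$$h_*=\left(\frac{2d\,c_d\int w}{(d+2)(d+4)L^2n}\right)^{1/(d+4)},\qquad c_d=\frac{(4\pi)^{-d/2}}{\Gamma(d/2+1)}.\tag{2}$$

The leading term is Pinsker's. The contribution is the second term, with a lower bound for all estimators and an estimator that attains it without knowing $f$ or $\sigma^2$. The idea is to compose the residual of Pinsker's filter with a small rotation generated by a vector field. This leaves the norm of the bias unchanged and can lower the variance.

Section 2 introduces the model and the estimator. Section 3 proves the upper bound, first for given and then for estimated tuning parameters, and concludes with the matching lower bound. Section 4 compares the result with [17].

## 2 Definitions and assumptions

Throughout, $(M,g)$ is a smooth closed Riemannian manifold of dimension $d\ge3$, with scalar curvature $\mathrm{Scal}$. Integrals over $M$ are taken with respect to the volume measure. We write $\|\cdot\|$ for the $L^2$ norm and the operator norm, and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm. Functions act as multiplication operators, and $T(p,q)$ is the kernel of an operator $T$. Let $(\phi_j)$ be a real orthonormal basis of eigenfunctions of $\Delta=-\operatorname{div}\nabla$, with eigenvalues $\lambda_j\ge0$.

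We observe $n$ independent copies of $(X,Y)$, where $X$ has density $f$ and

$$Y=r(X)+\varepsilon,\qquad \mathbb E[\varepsilon|X]=0,\qquad \mathbb E[\varepsilon^2|X]=\sigma^2(X).$$

The assumptions are:

(A1) $f\in C^2(M)$ and $\min f>0$;

(A2) $\sigma^2$ is measurable and bounded away from $0$ and $\infty$;

(A3) $\mathbb E[\varepsilon^4|X]\le C_0\sigma^4(X)$, for a fixed $C_0\ge3$.

Fix $L,B>0$ and let $\mathcal F=\{r\in H^2(M):\|\Delta r\|\le L,\ \|r\|\le B\}$. For fixed $f$ and $\sigma^2$, let $\mathcal P$ be the set of laws of $(X,Y)$ that satisfy (A3) and have $r\in\mathcal F$. Define

$$MISE(\hat r)=\mathbb E\|\hat r-r\|^2,\qquad R_n=\inf_{\hat r}\sup_{\mathcal P}MISE(\hat r).$$

The infimum is over all estimators, including those that use $f$ and $\sigma^2$. Constants and remainders below are uniform over $\mathcal P$.

Put $w=\sigma^2/f$ and $I=\int w$. Let $J=\int|\nabla w|^2/w$ if $w\in H^1(M)$, and $J=\infty$ otherwise. In both cases,

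$$-J=\inf_Z\int w\,(2\operatorname{div}Z+|Z|^2),\tag{3}$$

where $Z$ ranges over smooth vector fields. For $w\in H^1(M)$, this follows by integrating by parts and completing the square. Conversely, a finite infimum gives $|\int w\operatorname{div}Z|\le C\|Z\|$, and hence $w\in H^1(M)$.

We also set

$$\alpha=\frac8{(d+2)(d+4)},\qquad\beta=\frac2{3(d+2)},\qquad U(h)=L^2h^4+\frac{\alpha c_dI}{nh^d},$$

$$\mathcal C=\frac1I\left(\frac13\int w\,\mathrm{Scal}-\frac{d+2}{2d}J\right)\in[-\infty,\infty).$$

The function $U$ is minimized at $h_*$, and

$$U(h_*)=\frac{d+4}dL^2h_*^4,\qquad \frac{c_dh_*^{2-d}}n\left(\beta\int w\,\mathrm{Scal}-\frac Jd\right)=U(h_*)\,\mathcal C\,h_*^2.\tag{4}$$

The estimator is built on eigenfunction expansions, as in [10]. For a bandwidth $h$, write

$$P=h^2\Delta,\qquad t_j=h^2\lambda_j,\qquad\kappa=c_dh^{-d}.$$

Let $\Pi$ and $\Pi'$ be the orthogonal projections onto $V=\operatorname{span}\{\phi_j:t_j<1\}$ and $V'=\operatorname{span}\{\phi_j:t_j<2\}$.

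A *correction* is a pair $\zeta=(\chi,Z)$, with $\chi\in C_c^\infty((0,1))$ real and $Z$ a smooth vector field. It defines

$$A=h^2\chi(P)\left(Z\cdot\nabla+\tfrac12\operatorname{div}Z\right)\chi(P),\qquad S=\Pi-e^AP\Pi.\tag{5}$$

Since $A=\Pi A\Pi$ is antisymmetric, $e^A$ is an orthogonal map preserving $V$, and $\|S\|\le2$.

Let $\Phi_p=\sum_{t_j<2}\phi_j(p)\phi_j$, and let $\hat G=\frac1n\sum_i\Phi_{X_i}\otimes\Phi_{X_i}$, acting on $V'$. The estimator is the filtered least squares fit

$$r_n=S\,\hat G^{-1}\frac1n\sum_{i=1}^nY_i\Phi_{X_i}\tag{6}$$

if the least eigenvalue of $\hat G$ is at least $1/n$, and $r_n=0$ otherwise.

With a correction we associate the function

$$\psi_\zeta=\frac{2m_1\operatorname{div}Z+m_2|Z|^2}d,\qquad m_i=\frac d2\int_0^1\big(t\chi^2(t)\big)^it^{d/2-1}dt.$$

Take a sequence of cutoffs with $t\chi^2(t)\uparrow1$ on $(0,1)$, and a $C^1$-dense sequence of smooth vector fields. Enumerate all resulting pairs as $\zeta_1,\zeta_2,\dots$, starting with $Z=0$. This sequence does not depend on $w$, and (3) gives

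$$\inf_k\int w\,\psi_{\zeta_k}\le-J/d.\tag{7}$$

We use the following classical facts. See [12, 20] for (i), [12, 6] for (ii), [4] for (iii), and [21, Chapter 14] for (iv).

**Proposition 2.1** *The following hold uniformly in $p\in M$.*

*(i) As $\lambda\to\infty$, uniformly over unit vectors $e\in T_pM$,*

$$\sum_{\lambda_j\le\lambda}\phi_j^2(p)=c_d\lambda^{d/2}+O(\lambda^{(d-1)/2}),\qquad\sum_{\lambda_j\le\lambda}(e\cdot\nabla\phi_j(p))^2\sim\frac{c_d\lambda^{d/2+1}}{d+2}.$$

*(ii) Let $\omega$ be an even Schwartz function whose Fourier transform equals $1$ near $0$ and has sufficiently small support. Then $\sum_j\omega(\tau-\sqrt{\lambda_j})\phi_j^2(p)$ decays rapidly as $\tau\to-\infty$. As $\tau\to+\infty$ it equals $\sum_{i=0}^2a_i(p)\tau^{d-1-i}+O(\tau^{d-4})$, for smooth functions $a_i$.*

*(iii) As $h\to0$, $\ \sum_je^{-t_j}\phi_j^2(p)=(4\pi h^2)^{-d/2}\big(1+h^2\mathrm{Scal}(p)/6+O(h^4)\big)$.*

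*(iv) The operator $\chi(P)$ is semiclassical pseudodifferential, with principal symbol $\chi(|\xi|^2)$. Let $T$ be a product of at least one such operator and of semiclassical differential operators, and let $a$ be the product of their principal symbols. Then $\|T\|=O(1)$ and*

$$T(p,p)=(2\pi h)^{-d}\Big(\int_{T_p^*M}a(p,\xi)\,d\xi+O(h)\Big).$$

Since $d\ge3$, summation by parts in (i) gives, uniformly in $p$ and $e$,

$$\begin{aligned}\sum_{0<t_j<1}t_j^a\phi_j^2(p)&\sim\frac{d\,\kappa}{d+2a}&&(a\ge-1),\\ h^2\sum_{0<t_j<1}t_j^{a-1}(e\cdot\nabla\phi_j(p))^2&\sim\frac{\kappa}{d+2a}&&(a\ge0).\end{aligned}\tag{8}$$

Also $\|\Phi_p\|^2\le C\kappa$ and $\dim V'\le C\kappa$.

**Example 2.2** For $Z=0$, $S=(1-P)_+$ is Pinsker's filter. On the unit three-sphere, the eigenvalues are $k^2-1$ with multiplicity $k^2$, $k\ge1$. Hence

$$\operatorname{tr}S^2=\sum_{k\ge1}k^2\big(1-h^2(k^2-1)\big)_+^2=\frac8{105\,h^3}\Big(1+\frac72h^2+o(h^2)\Big).$$

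The coefficient $7/2$ equals $\beta\,\mathrm{Scal}/\alpha$, in agreement with Lemma 3.1 below.

## 3 Convergence properties

We begin with two deterministic lemmas. Theorems 3.3 and 3.4 then give the upper bounds, and Theorem 3.5 the lower bound. They are combined in Theorem 3.6. Deterministic bandwidths $h=h_n$ will satisfy:

(A4) $h_n\to0$ and $nh_n^{d+2}/\log n\to\infty$.

**Lemma 3.1 (Diagonal of the filter.)** *Fix a correction $\zeta$. As $h\to0$, uniformly in $p$,*

$$\sum_j(1-t_j)_+^2\phi_j^2(p)=\kappa\big(\alpha+h^2\beta\,\mathrm{Scal}(p)+o(h^2)\big),\tag{9}$$

$$(S^*S)(p,p)=\kappa\big(\alpha+h^2(\beta\,\mathrm{Scal}(p)+\psi_\zeta(p))+o(h^2)\big).\tag{10}$$

**Proof**

*Proof of Eq. (9).* This is an instance of the known relation between Riesz means and heat coefficients [8]; we include the argument. Let $F(x)$ be either $(1-x^2)_+^2$ or $e^{-x^2}$, and put $F_h(\tau)=F(h\tau)$. For every $k$ and all $\mu\ge0$,

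$$|F_h-\omega*F_h|(\mu)\le C_kh^2(1+|\mu-1/h|)^{-k}.$$

For the first function, this holds because convolution with $\omega$ preserves polynomials, while the two polynomial pieces of $F_h$ differ by at most $Ch^2(1+||\tau|-1/h|)^4$. For the second, the Fourier transform of the difference is $O(h^k)$ in every Schwartz seminorm, for every $k$.

By Proposition 2.1(i), the sum of $\phi_j^2(p)$ over $\sqrt{\lambda_j}\in[\tau,\tau+1]$ is at most $C(1+\tau)^{d-1}$. Replacing $F_h$ by $\omega*F_h$ in the spectral sum therefore costs $O(h^{3-d})$. Part (ii) now gives

$$\sum_jF_h(\sqrt{\lambda_j})\phi_j^2(p)=\sum_{i=0}^2a_i(p)h^{i-d}\int_0^\infty F(x)x^{d-1-i}dx+O\big(h^{3-d}\log(1/h)\big).$$

Taking $F(x)=e^{-x^2}$ and comparing with (iii), we find

$$a_0=dc_d,\qquad a_1=0,\qquad a_2=d(d-2)c_d\,\mathrm{Scal}/12.$$

The other choice of $F$ yields (9).

*Proof of Eq. (10).* By (iv), $\|A\|=O(h)$. Expanding the exponential, we have on $V$

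$$S^*S=(1-P)^2+[P,A]-\tfrac12(A^2P+PA^2)+O(h^3).$$

The remainder is in operator norm, so its kernel is $O(\kappa h^3)$ on the diagonal. The operators $h^{-2}[P,A]$ and $-\frac12h^{-2}(A^2P+PA^2)$ have principal symbols

$$2\chi^2(|\xi|^2)\langle\nabla_\xi Z,\xi\rangle\qquad\text{and}\qquad\chi^4(|\xi|^2)\,|\xi|^2\langle Z,\xi\rangle^2.$$

On the sphere $|\xi|^2=t$, the averages of $\langle\nabla_\xi Z,\xi\rangle$ and $\langle Z,\xi\rangle^2$ are $t\operatorname{div}Z/d$ and $t|Z|^2/d$. By (iv), these two terms contribute $\kappa h^2(\psi_\zeta(p)+O(h))$ to the diagonal. We conclude with (9). □

**Lemma 3.2 (Multiplication across a spectral gap.)** *If $a\in C^2(M)$, then $\|(1-\Pi')a\Pi\|=o(h^2)$.*

**Proof**

Mollify $a$ at scale $h$ in charts, using a smooth compactly supported kernel whose first and second moments vanish. Uniform continuity of the second derivatives gives smooth functions $a_h$ with

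$$\|a-a_h\|_\infty=o(h^2),\qquad\|a_h\|_{C^k}=o(h^{2-k})\quad(k\ge3).$$

Let $T_k=(1-\Pi')\operatorname{ad}_P^k(a_h)\Pi$, where $\operatorname{ad}_P=[P,\cdot]$. Then $PT_k=T_{k+1}+T_kP$. Since $P\ge2$ on the range of $1-\Pi'$ and $P\le1$ on $V$, we get $\|T_k\|\le\|T_{k+1}\|$.

The differential operator $\operatorname{ad}_\Delta^3(a_h)$ has order at most three. Its coefficients of order $i$ are bounded by $C\|a_h\|_{C^{6-i}}$. On $V$, elliptic regularity gives $\|v\|_{H^i}\le Ch^{-i}\|v\|$. Hence

$$\|T_0\|\le\|T_3\|\le C\sum_{i=0}^3h^{6-i}\|a_h\|_{C^{6-i}}=o(h^2).\qquad\square$$

**Theorem 3.3 (MISE of $r_n$.)** *Assume (A1), (A2) and (A4). Uniformly over $r\in\mathcal F$, the error laws and the corrections,*

$$MISE(r_n)\le L^2h^4+\frac1n\int w(p)(S^*S)(p,p)\,dp+o\Big(h^6+\frac{\kappa h^2}n\Big).\tag{11}$$

*In particular, for a fixed correction $\zeta$,*

$$MISE(r_n)\le U(h)+\frac{\kappa h^2}n\int w\,(\beta\,\mathrm{Scal}+\psi_\zeta)+o\Big(h^6+\frac{\kappa h^2}n\Big).\tag{12}$$

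**Proof**

By (10), it suffices to prove (11).

*The design.* On $V'$, put

$$\hat N=\frac1n\sum_i\sigma^2(X_i)\Phi_{X_i}\otimes\Phi_{X_i},\qquad N=\mathbb E\hat N=\Pi'f\sigma^2\Pi',\qquad G=\mathbb E\hat G=\Pi'f\Pi'.$$

Then $G\ge\min f$. The summands of $\hat G$ and $\hat N$, and their second moments, have norm $O(\kappa)$. The matrix Bernstein inequality [19] therefore bounds the probability of a deviation larger than $x\in(0,1)$ by $C\kappa\exp(-nx^2/(C\kappa))$.

Let $\delta=C_1(\kappa\log n/n)^{1/2}$, which is $o(h)$ by (A4), and let

$$\Omega=\{\|\hat G-G\|\le\delta,\ \|\hat N-N\|\le\delta\}.$$

One observation contributes only $O(\kappa/n)=o(\delta)$ to these deviations. For $C_1$ and $n$ large, it follows that $\mathbb P(\Omega^c|X_i)\le n^{-10}$ for every $i$. Since $\|r_n\|\le C\kappa^{1/2}\sum_i|Y_i|$, the event $\Omega^c$ contributes $O(n^{-7})$ to the MISE.

For $v\in V$, the function $G^{-1}v$ is the projection of $v/f$ onto $V'$ in $L^2(f)$. Lemma 3.2 with $a=1/f$ gives, uniformly in $v\in V$,

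$$\|G^{-1}v-v/f\|\le C\|(1-\Pi')(v/f)\|=o(h^2)\|v\|.\tag{13}$$

*The variance.* On $\Omega$, the integrated variance given the design is $n^{-1}\operatorname{tr}(S\hat G^{-1}\hat N\hat G^{-1}S^*)$, and

$$\hat G^{-1}\hat N\hat G^{-1}=G^{-1}NG^{-1}+\mathcal L+O(\delta^2).$$

Here $\mathcal L$ is linear in $(\hat G-G,\hat N-N)$. It has mean zero and norm $O(\kappa)$, so $\|\mathbb E\mathcal L1_\Omega\|=O(n^{-9})$. By (13), for $v\in V$,

$$\langle v,G^{-1}NG^{-1}v\rangle=\int f\sigma^2(G^{-1}v)^2=\int wv^2+o(h^2)\|v\|^2.$$

Summing over $v=S^*\phi_j$, $t_j<1$, bounds the variance contribution by

$$\frac1n\int w(p)(S^*S)(p,p)\,dp+o(\kappa h^2/n).$$

*The bias.* Put $\rho=(1-\Pi')r$, $\hat b=\frac1n\sum_i\rho(X_i)\Phi_{X_i}$ and $b=\mathbb E\hat b=\Pi'(f\rho)$. On $\Omega$,

$$r-\mathbb E[r_n|X_1,\dots,X_n]=\big(e^AP\Pi r-S\hat G^{-1}\hat b\big)+(\Pi'-\Pi)r+\rho,$$

and the three terms are orthogonal.

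For $v\in V$ we have $\langle v,G^{-1}b\rangle=\langle f(G^{-1}v-v/f),\rho\rangle$. Thus $\|\Pi G^{-1}b\|=o(h^2)\|\rho\|$ by (13). Moreover, $\|(\hat G^{-1}-G^{-1})b\|\le C\delta\|\rho\|$ on $\Omega$, and $\mathbb E\|\hat b-b\|^2\le C\kappa\|\rho\|^2/n$. Consequently

$$\mathbb E\|S\hat G^{-1}\hat b\|^21_\Omega\le\eta\|\rho\|^2$$

for a positive sequence $\eta=o(h^2)$.

We now use the orthogonality of $e^A$ and the inequality $\|x-y\|^2\le(1+\eta)\|x\|^2+(1+\eta^{-1})\|y\|^2$. The squared bias contributes at most

$$(1+\eta)\|P\Pi r\|^2+\|(\Pi'-\Pi)r\|^2+(2+\eta)\|\rho\|^2.$$

Since $\|(\Pi'-\Pi)r\|\le\|P(\Pi'-\Pi)r\|$ and $2\|\rho\|\le\|P\rho\|$, this is at most $(1+\eta)\|Pr\|^2\le(1+\eta)L^2h^4$. □

We next choose $h$ and $\zeta$ from the data. Put $h_0=n^{-1/(d+4)}$, $\ell=\log n$ and $m=\lfloor nh_0^2/\ell\rfloor$. Set aside two blocks of $m$ observations.

On the first block, use the bandwidth $m^{-1/(d+4)}$. Let $\tilde r$ be the estimator (6) with $Z=0$, projected onto the $L^2$ ball of radius $B$. Let $\tilde f=\max\{1/\ell,\ m^{-1}\sum_i\Phi_{X_i}\}$. On the second block, compute for bounded $\psi$

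$$\hat I(\psi)=\frac1m\sum_i\psi(X_i)\frac{\min\{(Y_i-\tilde r(X_i))^2,\ h_0^{-3/2}\}}{\tilde f^2(X_i)}.$$

Choose $k_n\to\infty$, with $k_n\le\ell$, so slowly that $\|\psi_{\zeta_k}\|_\infty\le\ell$ for $k\le k_n$ and that (10) holds uniformly over $k\le k_n$ and $h\le\ell h_0$. This choice depends only on $(M,g)$ and $(\zeta_k)$. Let $\hat k$ minimize $\hat I(\psi_{\zeta_k})$ over $k\le k_n$. Define $\hat h$ by (2), replacing $\int w$ by $\hat I(1)$ truncated to $[1/\ell,\ell]$.

Finally, let $\hat r_n$ be the estimator (6) computed from the other $n-2m$ observations, with bandwidth $\hat h$ and correction $\zeta_{\hat k}$.

**Theorem 3.4 (MISE of $\hat r_n$.)** *Under (A1)–(A3),*

$$\limsup_{n\to\infty}\ h_*^{-2}\left(\frac{\sup_{\mathcal P}MISE(\hat r_n)}{U(h_*)}-1\right)\le\mathcal C.$$

**Proof**

We first show that

$$\mathbb E\Big|\hat I(\psi)-\int w\psi\Big|^2\le C\|\psi\|_\infty^2h_0^{5/2}.\tag{14}$$

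At bandwidth $h$, the projection estimator of $f$ has squared bias at most $h^4\|\Delta f\|^2$ and variance $O(\kappa/m)$. Truncation at $1/\ell$ does not increase its error for large $n$. With Theorem 3.3 and $d\ge3$, this gives

$$\mathbb E\|\tilde r-r\|^2+\mathbb E\|\tilde f-f\|^2=O(m^{-4/(d+4)})=O(\ell h_0^{20/7}).$$

Condition on the first block. For $\tau>0$ we have $((x+y)^2-\tau)_+\le4x^4/\tau+2y^2$. By (A3), the mean of the truncated square given $X$ therefore differs from $\sigma^2(X)$ by at most $C((r-\tilde r)^2(X)+h_0^{3/2})$. Hence the conditional bias of $\hat I(\psi)$ is at most

$$C\ell^2\|\psi\|_\infty\big(\|\tilde r-r\|^2+h_0^{3/2}+\|\tilde f-f\|\big).$$

Its conditional variance is at most $C\ell^4\|\psi\|_\infty^2h_0^{-3/2}/m$. Since $\|\tilde r-r\|\le2B$, (14) follows.

Now condition on both blocks. For large $n$, $\hat h\in[h_0/\ell,\ell h_0]$. Every sequence in this range satisfies (A4), so (12) holds uniformly over the range and over $k\le k_n$.

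The event $|\hat I(1)-I|>I/2$ has probability $O(h_0^{5/2})$. On it, the conditional MISE is at most $h_0^4$ times a power of $\ell$. It thus contributes $o(h_0^6)$.

Outside this event, $\hat h\asymp h_0$. As $m/n=o(h_0^2)$, the conditional MISE is at most

$$U(\hat h)+\frac{c_d\hat h^{2-d}}n\int w\,(\beta\,\mathrm{Scal}+\psi_{\zeta_{\hat k}})+o(h_0^6).$$

Because $U'(h_*)=0$, replacing $\hat h$ by $h_*$ changes this expression by at most

$$Ch_0^4|\hat I(1)-I|^2+C\ell h_0^6|\hat I(1)-I|,$$

whose expectation is $o(h_0^6)$. Finally, (14) gives

$$\mathbb E\int w\psi_{\zeta_{\hat k}}\le\min_{k\le k_n}\int w\psi_{\zeta_k}+O(\ell^2h_0^{5/4}).$$

Removing the exceptional event changes this expectation by $O(\ell h_0^{5/2})$. The result follows from (7) and (4). □

**Theorem 3.5 (Lower bound.)** *Assume (A1), (A2) and $J<\infty$. Then*

$$R_n\ge U(h_*)\big(1+\mathcal Ch_*^2+o(h_*^2)\big).$$

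*The bound holds even if the errors are conditionally Gaussian and $r$ is restricted to $\mathcal F\cap C^\infty(M)$.*

**Proof**

We use the van Trees method [9], a standard tool for ellipsoids [3]. The prior is a Gaussian measure projected radially onto the boundary of an ellipsoid contained in $\mathcal F$. The errors are conditionally Gaussian, so (A3) holds.

*The prior.* Let $u=e^{-P}\sqrt w$. This function is smooth and obeys the same upper and lower bounds as $\sqrt w$. Since $\sqrt w\in H^1(M)$, dominated convergence in the eigenfunction expansion gives

$$\|u-\sqrt w\|=o(h),\qquad\|\nabla u\|^2\to J/4,\qquad\|\Delta u\|=o(1/h).\tag{15}$$

Unless stated otherwise, sums now run over $0<t_j<1$. Put $\gamma_j=1/t_j-1$, and define linear maps of $z=(z_j)$ by

$$Tz=n^{-1/2}\sum\gamma_j^{1/2}z_j\,u\phi_j,\qquad\Theta z=n^{-1/2}\sum t_j\gamma_j^{1/2}z_j\,u\phi_j.$$

Define a positive definite matrix $D$ by

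$$L^2\langle z,Dz\rangle=\|\Delta Tz\|^2+(L/B)^2\|Tz\|^2.$$

Let $z$ be standard Gaussian, and set

$$c=\langle z,Dz\rangle^{-1/2},\qquad r_z=c\,Tz.$$

Then $r_z\in\mathcal F\cap C^\infty(M)$ almost surely.

Let $S_0=\sum(1-t_j)\phi_j\otimes\phi_j$, so that $T\Theta^*=n^{-1}uS_0u$. We shall need three quantities, each $O(\kappa/n)$:

$$\begin{aligned}Q_1&=\operatorname{tr}(\Theta^*T)=\frac1n\sum(1-t_j)\|u\phi_j\|^2,\\ Q_2&=\|\Theta\|_{HS}^2=\frac1n\sum t_j(1-t_j)\|u\phi_j\|^2,\\ Q_3&=n\|w^{-1/2}T\Theta^*\|_{HS}^2=\frac1n\|w^{-1/2}uS_0u\|_{HS}^2.\end{aligned}$$

*Choice of $h$.* Put $y_j=[\Delta,u]\phi_j=\phi_j\Delta u-2\nabla u\cdot\nabla\phi_j$. Integration by parts gives $\langle u\phi_j,y_j\rangle=\int|\nabla u|^2\phi_j^2$. Therefore

$$\|P(u\phi_j)\|^2=t_j^2\|u\phi_j\|^2+2t_jh^2\int|\nabla u|^2\phi_j^2+h^4\|y_j\|^2.$$

By (8), $\sum\gamma_j\phi_j^2(p)=O(\kappa)$. Thus $\|T\|_{HS}^2=O(\kappa/n)$ and, by (15), $h^4\sum\gamma_j\|\phi_j\Delta u\|^2=o(\kappa h^2)$. Using (8) and (15) again,

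$$2h^2\sum\gamma_jt_j\int|\nabla u|^2\phi_j^2=\kappa h^2\Big(\frac J{d+2}+o(1)\Big),$$

$$h^4\sum\gamma_j\|y_j\|^2=\kappa h^2\Big(\frac{2J}{d(d+2)}+o(1)\Big).\tag{16}$$

Adding these contributions, we obtain

$$L^2h^4\operatorname{tr}D=Q_2+\frac{\kappa h^2}n\Big(\frac Jd+o(1)\Big).\tag{17}$$

By (8), $Q_2\sim d\alpha I\kappa/(4n)$. Hence $\operatorname{tr}D=(h_*/h)^{d+4}(1+o(1))$, with a remainder depending only on $h$. The trace is continuous in $h$, because $\gamma_j$ vanishes at $t_j=1$. For large $n$ we can therefore choose $h\sim h_*$ such that $\operatorname{tr}D=1$. We fix this choice, for which $\kappa/n\asymp h^4$.

*The information inequality.* The derivative of $z\mapsto r_z$ is

$$\dot r=cT-c^3\,Tz\otimes Dz.\tag{18}$$

Let $s$ be the gradient in $z$ of the log joint density of $z$ and the sample. Then

$$\mathbb E[s\otimes s]=\mathrm{Id}+n\,\mathbb E[\dot r^*w^{-1}\dot r].$$

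Let $\hat r$ be any estimator. By projection, we may suppose $\|\hat r\|\le B$. Integrating by parts in each coordinate of $z$ gives

$$\mathbb E\langle\hat r-r_z,\Theta s\rangle=\mathbb E\operatorname{tr}(\Theta^*\dot r).$$

This is legitimate: for fixed large $n$, $r_z$ is bounded, it is smooth in $z\ne0$, and $\dot r=O(1/|z|)$ is square-integrable. Expanding $\mathbb E\|\hat r-r_z-\Theta s\|^2\ge0$, we obtain

$$\mathbb E\|\hat r-r_z\|^2\ge2\,\mathbb E\operatorname{tr}(\Theta^*\dot r)-Q_2-n\,\mathbb E\|w^{-1/2}\dot r\,\Theta^*\|_{HS}^2.\tag{19}$$

*Effect of the radial projection.* Put $\vartheta=\operatorname{tr}D^2$. We have $L^2D=\Lambda^*\Lambda$, where $\Lambda z=(\Delta Tz,(L/B)Tz)$. Write $\Lambda=\Lambda_0+\Lambda_1$, with

$$\Lambda_0z=\Big(n^{-1/2}u\sum\gamma_j^{1/2}\lambda_jz_j\phi_j,\ 0\Big).$$

The map $\Lambda_0$ has rank $O(\kappa)$, and $\|\Lambda_0\|^2\le C/(nh^4)=O(1/\kappa)$. By (16) and the bound on $\|T\|_{HS}$, $\|\Lambda_1\|_{HS}^2=O(h^2)$. The triangle inequality in the Schatten 4-norm and $d\geq3$ give

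$$\vartheta=O(\kappa^{-1}+h^4)=o(h^2).$$

The variable $W=\langle z,Dz\rangle$ has mean one and satisfies $\mathbb E(W-1)^4\le C\vartheta^2$. The eigenvalues of $D$ sum to one and are at most $\sqrt\vartheta$. Concavity of the logarithm then gives

$$\mathbb Ee^{-xW}\le(1+2x\sqrt\vartheta)^{-1/(2\sqrt\vartheta)},\qquad x>0.$$

Integrating against powers of $x$ shows that each moment of $c=W^{-1/2}$ is bounded for large $n$. For $a=1/2$ and $a=1$,

$$|W^{-a}-1+a(W-1)|\le C(W-1)^2(1+W^{-a}).$$

It follows that $\mathbb Ec=1+O(\vartheta)$ and $\mathbb Ec^2=1+O(\vartheta)$.

In every $L^k(\mathbb P)$ with $k<\infty$, the variables $\|Tz\|$ and $|Dz|$ are $O(\sqrt{\kappa/n})$ and $O(\sqrt\vartheta)$ respectively. Also $\|\Theta\|=O(n^{-1/2})$ and $\|T\Theta^*\|=O(1/n)$. Substituting (18) and applying Hölder's inequality, we find

$$\mathbb E\operatorname{tr}(\Theta^*\dot r)=Q_1\,\mathbb Ec+O\big(\sqrt{\kappa\vartheta}/n\big),$$

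$$n\,\mathbb E\|w^{-1/2}\dot r\,\Theta^*\|_{HS}^2=Q_3\,\mathbb Ec^2+O\big((\sqrt{\kappa\vartheta}+\kappa\vartheta)/n\big).$$

Since $\kappa h^2\to\infty$, (19) becomes

$$\mathbb E\|\hat r-r_z\|^2\ge Q_2+\big[2(Q_1-Q_2)-Q_3\big]+o(\kappa h^2/n).\tag{20}$$

*Expression of the bracket.* Define

$$k_0(p)=\int S_0(p,q)^2dq,\qquad k_1(p)=\int S_0(p,q)^2\big(u^2(q)-u^2(p)\big)dq.$$

Then $n(Q_1-Q_2)=\int u^2k_0$ and $nQ_3=\int(u^2/w)(u^2k_0+k_1)$. By symmetry, $\int k_1=0$. Hence

$$n\big[2(Q_1-Q_2)-Q_3\big]=\int wk_0-\int\frac{(u^2-w)^2}wk_0-\int\frac{u^2-w}wk_1.\tag{21}$$

The operator $(1-P)_+-S_0$ is the projection onto $\ker\Delta$, which does not depend on $h$. Thus $k_0$ differs from the left side of (9) by $O(1)=o(\kappa h^2)$. By (15), the second integral in (21) is $o(\kappa h^2)$.

For the third integral, the Cauchy–Schwarz inequality gives $\|k_1\|\le C\kappa^{1/2}\|[S_0,u]\|_{HS}$. The function $(1-t)_+$ is 1-Lipschitz and vanishes for $t\ge1$. Summing over all indices $i$, we get

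$$\big\|[(1-P)_+,u]\big\|_{HS}^2\le2\sum_{t_j<1}\sum_i(t_i-t_j)^2\langle u\phi_j,\phi_i\rangle^2=2h^4\sum_{t_j<1}\|y_j\|^2.$$

This is $O(\kappa h^2)$ by Proposition 2.1(i) and (15). Passing to $S_0$ changes the norm by $O(1)$. Therefore $\|k_1\|=O(\kappa h)$, and the third integral is $o(\kappa h^2)$ as well.

Combining (9), (17), (20) and (21), we obtain, uniformly in $\hat r$,

$$\mathbb E\|\hat r-r_z\|^2\ge U(h)+\frac{\kappa h^2}n\Big(\beta\int w\,\mathrm{Scal}-\frac Jd+o(1)\Big).$$

Since $U(h)\ge U(h_*)$ and $h\sim h_*$, (4) completes the proof. □

Theorems 3.4 and 3.5 give the main result. When $J=\infty$, Theorem 3.4 alone suffices.

**Theorem 3.6 (Minimax MISE to second order.)** *Let $(M,g)$ be a smooth closed Riemannian manifold of dimension $d\ge3$, and assume (A1)–(A3). Then*

$$\lim_{n\to\infty}h_*^{-2}\left(\frac{R_n}{U(h_*)}-1\right)=\frac1I\left(\frac13\int w\,\mathrm{Scal}-\frac{d+2}{2d}J\right).$$

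*The limit is finite if and only if $w\in H^1(M)$. In that case both $R_n$ and $\sup_{\mathcal P}MISE(\hat r_n)$ have the expansion (1). The estimator $\hat r_n$ uses only the sample, $(M,g)$, $L$ and $B$.*

**Corollary 3.7** *Suppose in addition that the design is uniform and that $\sigma^2$ is constant. Then*

$$R_n=\frac{d+4}dL^2h_*^4\left(1+\frac{h_*^2}{3\operatorname{vol}(M)}\int\mathrm{Scal}+o(h_*^2)\right).$$

*Of two manifolds with the same dimension $d\ge3$ and the same volume, and with the same $\sigma$, $L$ and $B$, the one with strictly larger total scalar curvature has strictly larger minimax risk for all large $n$.*

## 4 Concluding remarks

**Remark 4.1** For a uniform design, the gain over the kernel estimator is already visible in the leading term. Assume (A2) and the hypotheses of [17, Theorem 3.6], with $r$ nonconstant. View the kernel $K$ as a radial density on $\mathbb R^d$, and put $\nu=\frac12\int x_1^2K$. The leading terms in that theorem are

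$$\nu^2\|\Delta r\|^2h^4+\frac I{nh^d}\int K^2.$$

Positivity of $K$ gives $\hat K(\xi)\ge1-\nu|\xi|^2$ for its Fourier transform. By Plancherel's identity, $\nu^{d/2}\int K^2\ge\alpha c_d$. The inequality is strict, since $\hat K$ is analytic and so cannot have compact support. After optimization in $h$, the displayed expression therefore exceeds $U(h_*)$, taken at $L=\|\Delta r\|$, by a constant factor greater than one.

**Remark 4.2** The assumption on $f$ is that of [17]. We do not require $Y$ to be bounded, $r$ to be $C^2$, or $\sigma^2$ to be continuous, but we do bound $\sigma^2$ from below. The lower bound concerns the worst error law with the given variance. It need not hold for a particular non-Gaussian law.

**Remark 4.3** Dimensions one and two are not covered. There $n^{-6/(d+4)}=O(1/n)$, which is no larger than the cost of estimating a single coefficient, and the proof of Theorem 3.5 neglects terms of that size. Second-order adaptation to an unknown $L$ is also not addressed.
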